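# Which Winners Can Be Learned? Duelling Bandits with Weak Regret against an Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

The duelling bandits problem has no canonical best action, and adversarial guarantees have so far been obtained for one definition of the winner at a time. We classify the definitions for which learning is possible. The winner may be chosen from the average outcome matrix by any rule that treats the actions symmetrically, respects utilities when they exist, and is single-valued on a dense set. The losses may be designed with hindsight, provided that they are symmetric, linear in each round's outcomes, and agree with the utility-based loss in utility-based rounds. Every such rule admits losses of this kind.

For $K\ge13$ actions, the best attainable weak regret has order $\sqrt T$, $T^{2/3}$ or $T$. The rate $\sqrt T$ belongs to the Borda winner alone. The rate $T^{2/3}$ belongs to exactly two explicit families of rules. Every other rule forces linear regret. In particular, exactly one Condorcet-consistent rule can be learned: Black's rule, which selects the Condorcet winner if there is one and the Borda winner otherwise. For strong regret we also allow ties, and show that the learnable losses form a one-parameter family joining the Borda loss to the von-Neumann loss.

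## Notation

| Symbol | Definition |
|---|---|
| $\mathbb S$, $\lVert N\rVert$ | Skew-symmetric $K\times K$ matrices; largest absolute entry |
| $E^{ij}$ | Matrix with $1$ at $(i,j)$, $-1$ at $(j,i)$ and $0$ elsewhere |
| $\nabla x$ | Utility matrix, $(\nabla x)_{ij}=x_i-x_j$ |
| $b(N)$ | Borda scores, $b_i(N)=\frac1K\sum_jN_{ij}$ |
| $\mathcal Z$ | Cyclic matrices: members of $\mathbb S$ with zero row sums |
| $C(N)$ | Cyclic part $N-\nabla b(N)$ |
| $N^{(\alpha)}$ | $\nabla b(N)+\alpha C(N)=\alpha N+(1-\alpha)\nabla b(N)$ |
| $\kappa$ | $\lvert\alpha\rvert+\lvert1-\alpha\rvert$, so that $\lVert N^{(\alpha)}\rVert\le2\kappa\lVert N\rVert$ |
| $V_W(T)$, $V_S(T)$ | Minimax weak and strong regret |

## 1 Introduction

In the duelling bandits problem, a learner repeatedly selects two actions and observes which one wins. *Strong regret* charges the learner for the average of the two, and *weak regret* only for the better one. Since preferences can be cyclic, both measures require a definition of the overall winner.

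Hilgendorf (2018) gave a common framework for the adversarial problem, in which a definition of the winner turns the sequence of outcome matrices into loss vectors. He proved a weak regret bound of $O(\sqrt{KT\log K})$ for the Borda winner and sketched why one particular Copeland loss is infeasible. His experiments showed algorithms designed for one winner failing for another. He concluded that the choice of winner must be left to the application.

This raises the question of which choices an application can make at all. The failure of one algorithm or one loss does not settle it, because the same winner can be induced by many losses. We therefore optimise over the losses as well as the algorithm. Table 1.1 shows the result.

| Winner | Strong regret | Weak regret |
|---|---|---|
| Von-Neumann (a distribution) | $\sqrt T$ (Dudík et al., 2015) | $\sqrt T$ |
| Borda | $T^{2/3}$ (Saha et al., 2021) | $\sqrt T$ (Hilgendorf, 2018) |
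| Black's rule and its $\alpha$-variants | $T$ (**this work**) | $T^{2/3}$ (**this work**) |
| Runoff between the top two Borda actions | $T$ (**this work**) | $T^{2/3}$ (**this work**) |
| Every other rule, including Copeland, maximin and Kemeny | $T$ (**this work**) | $T$ (**this work**) |

*Table 1.1: Dependence of the regret on $T$, for $K\ge13$.*

The learner does not know which comparator will be chosen in hindsight, so it has to perform well against all that remain possible. Two actions can serve two conflicting comparators but not three. The main step of the proof shows that this restriction, together with symmetry, leaves almost no freedom.

Chapter 2 reviews earlier work, Chapter 3 defines the problem, and Chapter 4 gives three algorithms. Chapter 5 proves the classification, and Chapter 6 discusses its scope.

## 2 Prior Work

### 2.1 Multi-Armed Bandit Problem

We use two known guarantees. The first is for `Tsallis-INF` with importance-weighted estimates. Against an adaptive adversary with losses in $[0,1]$, its expected regret to each fixed action after any number $n$ of rounds is at most $4\sqrt{Kn}+1$ (Zimmert and Seldin, 2021, Theorem 1).

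The second is for exponential weights $q_t$ with learning rate $\eta$, at most $K$ actions and non-negative losses $\tilde\ell_t$ (Bubeck and Cesa-Bianchi, 2012, proof of Theorem 3.1):
$$\sum_t\big(\langle q_t,\tilde\ell_t\rangle-\tilde\ell_t^a\big)\le\frac{\log K}{\eta}+\frac\eta2\sum_{t,i}q_t(i)(\tilde\ell_t^i)^2.\tag{2.1}$$

### 2.2 Duelling Bandits Problem

**Weak regret.** This measure is due to Yue et al. (2012). Chen and Frazier (2017) and Saad et al. (2024) studied it in the stochastic setting with a Condorcet winner.

**Borda winner.** Hilgendorf's `Exp3+UnifK-1` runs a bandit algorithm against a uniform opponent, following the reduction of Urvoy et al. (2013). Saha et al. (2021) showed that the strong regret is $\tilde\Theta(K^{1/3}T^{2/3})$. Suk and Agarwal (2024) introduced weighted Borda scores, which contain the Borda and Condorcet criteria, and studied the difficulty caused by unknown weights. Akash et al. (2026) gave best-of-both-worlds algorithms for these two criteria separately.

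**Von-Neumann winner.** Dudík et al. (2015) introduced this winner and showed that `Sparring` (Ailon et al., 2014) learns it against an adversary.

**Copeland winner.** Zoghi et al. (2015) obtained logarithmic regret in the stochastic setting.

These works fix a criterion or a parametric class of criteria. We know of no earlier classification over all rules.

### 2.3 Social Choice and Proof Ideas

Young (1974) characterised the Borda rule axiomatically, and Brandl et al. (2016) the von-Neumann winner. Barberà and Bossert (2025) did so for the rule of Black (1958). Haghtalab et al. (2018) related voting rules to regret in a different problem, in which voter weights are learned.

The decomposition into a Borda part and a cyclic part appears in Zwicker (1991). Opponents that interpolate between self-play and a fixed reference appear in Munos et al. (2024). Two-phase adversaries against benchmarks chosen in hindsight were used by Mannor et al. (2009). Our $T^{2/3}$ lower bound ends with the usual argument about costly information, as in Saha et al. (2021).

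## 3 Definitions

### 3.1 Generation of Outcomes

There are $K\ge3$ actions and a known horizon $T$. The environment fixes $M^1,\dots,M^T\in\mathbb S$ with $\lVert M^t\rVert\le1$. In round $t$ the learner picks $A_t,B_t\in[K]$ and observes $Y_t\in\{-1,1\}$ with conditional mean $M^t_{A_tB_t}$. We write $\bar M=\frac1T\sum_tM^t$.

This is the model of Saha et al. (2021). It contains both of Hilgendorf's settings: matrices with off-diagonal entries $\pm1$, and utility-based rounds $M^t=\nabla x_t$.

### 3.2 Generation of Loss Vectors

A **loss map** is a linear map $L\colon\mathbb S\to\mathbb R^K$ such that
$$L_i(\nabla x)-L_j(\nabla x)=x_j-x_i\quad\text{for all }x,i,j.\tag{3.1}$$
Linearity makes the cumulative loss a function of the cumulative outcome matrix. Condition (3.1) says that the loss measures utility whenever utilities exist. Adding one linear functional to all the $L_i$ does not change any regret, and we identify loss maps that differ in this way.

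A permutation $\sigma$ relabels matrices by $(\sigma N)_{\sigma(i)\sigma(j)}=N_{ij}$. A **domain** is a set $\mathcal D\subseteq\{M\in\mathbb S:\lVert M\rVert<1\}$ that is closed under relabelling and contains the matrices $\frac12\nabla e_a$.

A **scheme** assigns a loss map $L^M$ to each $M$ in a domain. It must be *neutral*, meaning that $L^{\sigma M}_{\sigma(i)}(\sigma N)=L^M_i(N)$. The loss vectors are
$$\ell_t=L^{\bar M}(M^t).$$
We assume neither continuity nor boundedness in $M$.

Up to an affine change of units, Hilgendorf's Borda loss is $L^M=-b$. His von-Neumann loss is $L^M_i(N)=[y^\top N]_i$, where $y$ is a von-Neumann winner of $M$, that is, a distribution with $y^\top M\ge0$.

### 3.3 Winner Rules

A **rule** is a map $w\colon\mathcal D\to[K]$ on a domain that is dense in the unit ball. It must satisfy $w(\sigma M)=\sigma(w(M))$, and for $\nabla x\in\mathcal D$ it must select the unique maximiser of $x$. Matrices with unresolved ties can be left out of $\mathcal D$.

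A scheme on $\mathcal D$ **implements** $w$ if $w(M)$ is the unique minimiser of $L^M(M)$ for every $M\in\mathcal D$. Put
$$J(M)=\{j\ne w(M):b_j(M)\ge b_{w(M)}(M)\}.$$
Every rule is implemented by the scheme
$$L_i^M(N)=\begin{cases}-b_i(N)&i\notin J(M),\\-b_i(N)+2\langle C(M),N\rangle/\langle C(M),C(M)\rangle&i\in J(M).\end{cases}\tag{3.2}$$
Indeed, $J(M)\ne\emptyset$ implies $C(M)\neq0$. The extra term vanishes on utility matrices and equals $2$ at $N=M$.

An action $a$ is the *Condorcet winner* of $N$ if $N_{ai}>0$ for all $i\ne a$. We call $w$

- **the Borda rule** if $J(M)$ is always empty;
- **a runoff rule** if always $\lvert J(M)\rvert\le1$;
- **an $\alpha$-Black rule**, for a fixed real $\alpha\ne0$, if for every $M$ either $J(M)=\emptyset$ or $w(M)$ is the Condorcet winner of $M^{(\alpha)}$.

### 3.4 Notions of Regret

The regret is
$$R(T)=\sum_t\psi(\ell_t^{A_t},\ell_t^{B_t})-\min_a\sum_t\ell_t^a,$$
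where $\psi$ is the minimum for weak regret and the mean for strong regret. For a given scheme, $V_W(T)$ and $V_S(T)$ are the infimum over algorithms of the supremum of $\mathbb E[R(T)]$ over sequences with $\bar M\in\mathcal D$. Constants hidden in $O$ and $\Omega$ may depend on $K$ and on the scheme.

## 4 Algorithms

### 4.1 `Mix`$(\alpha)$

This algorithm maintains one instance of `Tsallis-INF`, with current distribution $p$. One *step* is as follows.

1. Draw $A\sim p$.
2. Independently, with probability $\lvert\alpha\rvert/\kappa$, draw $B\sim p$ and set $s=\operatorname{sgn}\alpha$. Otherwise draw $B$ uniformly from $[K]$ and set $s=\operatorname{sgn}(1-\alpha)$.
3. Play $(A,B)$, observe $Y$, and report the loss $(1-sY)/2$ for $A$.

For $\alpha=0$ this is essentially `Exp3+UnifK-1`, and for $\alpha=1$ it is self-play.

### 4.2 `Mix+Borda`

Maintain copies of `Mix`$(0)$ and `Mix`$(\alpha)$. In each round, independently:

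1. With probability $\gamma$, take a step of the first copy.
2. With probability $\gamma$, take a step of the second copy.
3. With probability $1-2\gamma$, play one draw from each copy's distribution and update neither.

### 4.3 `Exp3-TopTwo`

Let $p_t(i)\propto\exp(-\eta\sum_{s<t}\tilde\ell_s^i)$. In each round:

1. With probability $\gamma$, play a uniformly random ordered pair of distinct actions and set $\tilde\ell_t^i=\frac K\gamma\mathbb 1(A_t=i)\frac{1-Y_t}2$.
2. Otherwise draw $A_t\sim p_t$, draw $B_t$ from $p_t$ conditioned on $B_t\ne A_t$, and set $\tilde\ell_t=0$.

## 5 Theoretical Results

**Theorem 5.1 (Weak regret).** *Let $K\ge13$ and let $w$ be a rule.*

*(a) If $w$ is the Borda rule, some scheme implementing it has $V_W(T)\le10\sqrt{KT}$. Every scheme has $V_W(T)\ge\sqrt{KT}/14$ for $T\ge2K$.*

*(b) Suppose that $w$ is a runoff rule or an $\alpha$-Black rule, but not the Borda rule. For $T\ge K\log K$, some scheme implementing it has, respectively,*
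$$V_W(T)\le5(K\log K)^{1/3}T^{2/3}\quad\text{or}\quad V_W(T)\le16\kappa K^{1/3}T^{2/3}.$$
*Every scheme implementing it has $V_W(T)=\Omega(T^{2/3})$.*

*(c) For any other rule, every scheme implementing it has $V_W(T)=\Omega(T)$.*

The proof occupies Sections 5.1–5.4.

### 5.1 Upper Bounds

**Lemma 5.2.** *Suppose that `Mix`$(\alpha)$ takes a step in each round independently with probability $\gamma\in(0,1]$. Let $p_t$ be its distribution at the start of round $t$. Then for every action $a$,*
$$\mathbb E\sum_{t=1}^T\big[(M^t)^{(\alpha)}p_t\big]_a\le10\kappa\sqrt{KT/\gamma}.$$

*Proof.* In a step with matrix $M$, the opponent $B$ is drawn independently of $A$. So `Tsallis-INF` faces an adaptive adversary whose mean loss for action $i$ is
$$g_i=\frac12-\frac{\alpha[Mp]_i+(1-\alpha)b_i(M)}{2\kappa}.$$
As $p^\top Mp=0$, we have $\langle p,g\rangle-g_a=[M^{(\alpha)}p]_a/(2\kappa)$.

Conditionally on the set $S$ of rounds with a step, the expected sum over $t\in S$ is therefore at most $10\kappa\sqrt{K\lvert S\rvert}$. Unconditionally it is at most $10\kappa\sqrt{K\gamma T}$. It also equals $\gamma$ times the expected sum over all rounds, because $p_t$ is independent of the event $t\in S$. ∎

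**Borda rule.** Use $L^M=-b$, bound the weak regret by the regret of $A_t$, and apply the lemma with $\alpha=0$ and $\gamma=1$.

**$\alpha$-Black rules.** Let $a=w(M)$. Use $L^M_i(N)=N^{(0)}_{ai}$ if $J(M)=\emptyset$, and $L^M_i(N)=N^{(\alpha)}_{ai}$ otherwise. Run `Mix+Borda` with $\gamma=\frac12(K/T)^{1/3}$.

The sequence is fixed in advance, so it determines which copy corresponds to $L^{\bar M}$. The pair contains a draw from that copy unless the other copy takes a step. The weak regret is thus at most
$$10\kappa\sqrt{KT/\gamma}+2\kappa\gamma T\le16\kappa K^{1/3}T^{2/3}.$$

**Runoff rules.** Use (3.2) and run `Exp3-TopTwo` with $\gamma=(K\log K/T)^{1/3}$ and $\eta=\sqrt{2\gamma\log K/(KT)}$. Let $a=w(\bar M)$ and choose $j\neq a$ with $J(\bar M)\subseteq\{j\}$.

Let $I_t$ be the first of $A_t,B_t$ that differs from $j$. The regret in round $t$ is at most $b_a(M^t)-b_{I_t}(M^t)\le2$. In a non-exploring round, $I_t$ equals $i\ne j$ with probability
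$$p_t(i)+p_t(j)\frac{p_t(i)}{1-p_t(j)}=\frac{p_t(i)}{1-p_t(j)}.$$
This is the exponential weights distribution on $[K]\setminus\{j\}$. The estimate $\tilde\ell_t^i$ has conditional mean $\frac12-\frac{K}{2(K-1)}b_i(M^t)$ and second moment at most $K/\gamma$. By (2.1), the weak regret is at most
$$2\sqrt{2KT\log K/\gamma}+2\gamma T\le5(K\log K)^{1/3}T^{2/3}.$$

### 5.2 Benchmarks

Fix any scheme. Each $M\in\mathcal D$ at which $L^M(M)$ has a unique minimiser $a$ yields a **benchmark** $\theta=(a,D)$, where $D_i=L^M_i-L^M_a$. We call the actions $i\ne a$ its **indices**. By (3.1), there are linear functionals $c_i$ on $\mathcal Z$ with
$$D_i(\nabla x+C)=x_a-x_i+c_i(C)\qquad(C\in\mathcal Z).\tag{5.1}$$
The set $\mathcal B$ of benchmarks is closed under relabelling.

An index $i$ has **label** $\tau$ if $c_i(C)=\tau C_{ai}$, or equivalently $D_i(N)=N^{(\tau)}_{ai}$. An index need not have a label. We write $\theta(a,\tau)$ for the benchmark with action $a$ in which every index has label $\tau$.

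For $I\subsetneq[K]$, a functional on $\mathcal Z$ is **$I$-local** if it depends only on the entries in $I\times I$. Consider the permutations that fix $I$ pointwise. A skew-symmetric matrix invariant under them vanishes between actions outside $I$, and each of its rows in $I$ is constant outside $I$. Hence every skew-symmetric block on $I$ extends to exactly one invariant member of $\mathcal Z$. This has three consequences.

- The entries $C_{kl}$ with $k<l$ in $I$ are linearly independent functionals.
- By averaging, a functional is $I$-local if and only if it is invariant under these permutations.
- If $I\cup I'\ne[K]$, a functional that is both $I$-local and $I'$-local is $(I\cap I')$-local.

In particular, $i$ has a label if and only if $c_i$ is $\{a,i\}$-local.

**Lemma 5.3.** *There is an $\alpha_0$ such that $\theta(a,\alpha_0)\in\mathcal B$ for all $a$.*

*Proof.* The matrix $\frac12\nabla e_a$ yields a benchmark with action $a$. By neutrality, its $c_i$ is invariant under the permutations fixing $a$ and $i$, so $i$ has a label. By neutrality again, this label depends on neither $a$ nor $i$. ∎

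The next lemma says that the learner must initially serve all benchmarks at once.

**Lemma 5.4.** *For every finite $\Theta\subseteq\mathcal B$ there is an $\varepsilon>0$ with the following property, for weak and for strong regret. If an algorithm has worst-case expected regret $R$ at horizon $T$, then for all $n\le\varepsilon T$, all $M^1,\dots,M^n$ and all $(a,D)\in\Theta$,*
$$\mathbb E\sum_{t\le n}\psi\big(D_{A_t}(M^t),D_{B_t}(M^t)\big)\le R.$$

*Proof.* Let $M$ yield $(a,D)$. In the remaining rounds use
$$M'=\frac{TM-\sum_{t\le n}M^t}{T-n},$$
so that $\bar M=M$. We have $\lVert M'-M\rVert\le2\varepsilon/(1-\varepsilon)$. For small $\varepsilon$, therefore, $\lVert M'\rVert\le1$ and $D_i(M')>0$ for all $i\neq a$. The remaining rounds then contribute non-negative regret, and they do not affect the play in the first $n$ rounds. ∎

### 5.3 Structure of Learnable Schemes

Throughout this section, $K\ge13$ and $\liminf_T V_W(T)/T=0$.

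Let $\Gamma$ be the group of permutations fixing $1$, $2$ and $3$. Give the functionals on $\mathcal Z$ their Euclidean inner product, and let $U$ be the orthogonal complement of the $\{1,2,3\}$-local ones. The following technical lemma is proved in Appendix A.

**Lemma 5.5.** *(i) Every non-zero $\Gamma$-invariant subspace of $U$ has dimension at least $K-4$.*

*(ii) If $P,P'\subseteq U$ are subspaces with $\dim P\le4$ and $\dim P'\le2$, then $P\cap\sigma P'=\{0\}$ for some $\sigma\in\Gamma$.*

A *circulation* assigns weights $\lambda_{kl}\ge0$ to the six directed edges on $\{1,2,3\}$, with inflow equal to outflow at each vertex.

**Lemma 5.6.** *Let $\theta^k=(k,D^k)\in\mathcal B$ for $k=1,2,3$, with functionals $c^k_l$. There is a non-zero circulation such that each $f_k=\sum_l\lambda_{kl}c^k_l$ is $\{1,2,3\}$-local and $f_1+f_2+f_3=0$.*

*Proof.* Suppose that some $N$ has $D^k_l(N)>0$ on all six edges. Add $\nabla x$, with $x$ zero on $\{1,2,3\}$ and sufficiently negative elsewhere, and rescale. We obtain $\lVert N\rVert\le1$ and $D^k_i(N)\ge\delta>0$ for all $k\le3$ and $i\ne k$.

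On this matrix every pair has non-negative regret against each $\theta^k$. It also misses one of the three actions, and has regret at least $\delta$ against the corresponding benchmark. Lemma 5.4 gives $3V_W(T)\ge\delta\lfloor\varepsilon T\rfloor$, a contradiction.

By Gordan's theorem of the alternative, $\sum\lambda_{kl}D^k_l=0$ for some non-zero $\lambda\ge0$. Evaluating on utility matrices shows that $\lambda$ is a circulation. Evaluating on $\mathcal Z$ gives $f_1+f_2+f_3=0$.

To obtain locality, let $P_k$ be spanned by the $U$-components of the two functionals $c^k_l$, $l\le3$. Applying Lemma 5.5(ii) twice gives $\sigma_2,\sigma_3\in\Gamma$ for which the sum $P_1+\sigma_2P_2+\sigma_3P_3$ is direct. The argument above, applied to $\theta^1,\sigma_2\theta^2,\sigma_3\theta^3$, gives a non-zero circulation with
$$f_1+\sigma_2f_2+\sigma_3f_3=0.$$
By directness, each term has zero $U$-component. So each $f_k$ is local, hence fixed by $\Gamma$, and this circulation has the required properties. ∎

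We apply Lemma 5.6 to relabelled benchmarks. Any benchmark can be *placed* at a vertex $k\le3$, with any two of its indices on the two edges leaving $k$. The three placements can be chosen independently.

A benchmark has **type** $\tau$ if at least two of its indices have label $\tau$.

**Lemma 5.7.** *One of the following holds.*

*(A) There are $\alpha\ne\alpha'$ such that $\mathcal B=\{\theta(a,\alpha),\theta(a,\alpha'):a\in[K]\}$.*

*(B) Every benchmark has type $0$. For each benchmark and each $C\in\mathcal Z$, at most one index has $c_i(C)>0$.*

*(C) There is an $\alpha\ne0$ such that, in every benchmark, all but at most one index have label $\alpha$.*

*Proof.* **Step 1: a benchmark with an unlabelled index has type $0$.** Let $a$ be its action. For an unlabelled index $i$ and another index $j$, write $i\leadsto j$ if $c_i$ is $\{a,i,j\}$-local. Each $i$ has at most one such $j$, since two would make $c_i$ local to $\{a,i\}$.

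Take any indices $i\neq j$, and place the benchmark at all three vertices with $i$ and $j$ on the outgoing edges. By Lemma 5.6, some non-trivial non-negative combination of $c_i$ and $c_j$ is $\{a,i,j\}$-local.

Suppose that there are ten unlabelled indices. A directed graph with out-degrees at most one is 3-colourable, so four of them, say $i,j,h,h'$, have no arrows between them. For any two of these, both coefficients of the local combination must be positive. Going around $i,j,h$, we obtain positive numbers $s,s',s''$ with
$$c_i\equiv-sc_j\equiv ss'c_h\equiv-ss's''c_i$$
modulo $\{a,i,j,h\}$-local functionals. Thus $c_i$ is $\{a,i,j,h\}$-local. The same holds with $h'$ in place of $h$, so $i\leadsto j$, a contradiction.

Hence at least $K-10\ge3$ indices are labelled. Fix an unlabelled $i$. At least two labelled indices $j$ do not satisfy $i\leadsto j$. Let such a $j$ have label $\tau$. Place three copies with $j$ on the edges $12,23,31$ and $i$ on the reverse edges.

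Locality of the $f_k$ forces zero weight on the reverse edges. The other three weights are then equal and positive, so $\tau(C_{12}+C_{23}+C_{31})$ is the zero functional. Hence $\tau=0$.

**Step 2: every benchmark has a type, and at most two types occur.** We claim that no placement puts labels $\tau_{kl}$ on all six edges with
$$\tau_{kl}\ne\tau_{lk}\text{ for all }k\neq l,\qquad\lvert\tau_{1l}\rvert\ge\lvert\tau_{l1}\rvert\text{ for }l=2,3.$$
Indeed, Lemma 5.6 would give $\lambda_{kl}\tau_{kl}=\lambda_{lk}\tau_{lk}$ for each pair. Since $\tau_{1l}\ne0$, we get $\lambda_{1l}\le\lambda_{l1}$, and balance at vertex $1$ forces equality. As $\tau_{1l}\ne\tau_{l1}$, these weights vanish. Then $\lambda_{23}=\lambda_{32}$, and these vanish for the same reason.

Now let $p,q,r$ be distinct with $\lvert p\rvert\ge\lvert q\rvert\ge\lvert r\rvert$. They cannot all occur as types, since we could place them at $1,2,3$ respectively. Nor can they all be labels in one benchmark, since we could take
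$$(\tau_{12},\tau_{13})=(p,q),\quad(\tau_{21},\tau_{23})=(q,p),\quad(\tau_{31},\tau_{32})=(r,q).$$
So a fully labelled benchmark has at most two distinct labels, and therefore has a type. Step 1 covers the other benchmarks.

**Step 3: if two types $\tau\ne\tau'$ occur, then (A) holds.** Suppose that $\theta$ has type $\tau$ and an index $i$ that does not have label $\tau$. Choose an index $j$ with label $\tau$, avoiding $i\leadsto j$ if $i$ is unlabelled.

Place $\theta$ at $1$ with $i$ on edge $12$ and $j$ on edge $13$. Use label $\tau$ on both edges leaving $2$, and label $\tau'$ on both edges leaving $3$.

If $i$ is unlabelled, locality of $f_1$ forces $\lambda_{12}=0$. Whether or not $i$ is labelled, the coefficients of $C_{13}$ and $C_{23}$ then give
$$\lambda_{k3}\tau=\lambda_{3k}\tau'\qquad(k=1,2).$$
Summing these and using balance at vertex $3$ shows that no flow passes through $3$. Hence $\lambda_{12}=\lambda_{21}>0$ and $c^1_2(C)=\tau C_{12}$, contrary to the choice of $i$. The same argument applies with $\tau$ and $\tau'$ exchanged.

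**Step 4: if only one type $\alpha$ occurs, then (B) or (C) holds.** If $\alpha\neq0$, Step 1 shows that all indices are labelled. Each benchmark has at most two labels, of which only $\alpha$ can repeat. This is (C).

Let $\alpha=0$, and suppose that $\theta$ has $c_i(C)>0$ and $c_j(C)>0$ for some $C$ and $i\ne j$. Let $h$ be an index with label $0$. Place $\theta$

- at $1$, with $i$ on edge $12$ and $j$ on edge $13$;
- at $2$, with $i$ on edge $23$ and $h$ on edge $21$;
- at $3$, with label $0$ on both edges.

Lemma 5.6 gives $\lambda_{12}c^1_2+\lambda_{13}c^1_3+\lambda_{23}c^2_3=0$. If $\lambda_{23}=0$, then $\lambda_{12}=\lambda_{13}=0$, because $c^1_2$ and $c^1_3$ are positive at a common point. The remaining edges contain no directed cycle, so this is impossible. Therefore
$$c^2_3\in\operatorname{span}(c^1_2,c^1_3).\tag{5.2}$$

This remains true when the copy at $2$ is relabelled by any $\sigma\in\Gamma$. The $\Gamma$-orbit of $c_3^2$ thus spans at most two dimensions, and its $U$-component is zero by Lemma 5.5(i). So $c_i$ is $\{a,i,h\}$-local.

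There are two choices of $h$, so $i$ has a label, which is non-zero. By symmetry, so does $j$. Now (5.2) says that $C_{23}\in\operatorname{span}(C_{12},C_{13})$, which is false. ∎

### 5.4 Lower Bounds

Two $\pm1$ variables with means $m$ and $m'$ have Kullback–Leibler divergence at most $(m-m')^2/(1-m'^2)$. We use this together with the chain rule and Pinsker's inequality.

**Proof of Theorem 5.1(c).** Suppose that a scheme implementing $w$ has $\liminf V_W(T)/T=0$, and apply Lemma 5.7. By (5.1), the benchmark of $M$ has $c_j(C(M))>0$ for every $j\in J(M)$. In case (B), $w$ is therefore a runoff rule.

Next let $C_0=\frac12\sum_i(E^{i,i+1}+E^{i,i+2})\in\mathcal Z$, with indices modulo $K$. Given at most two non-zero values of $\alpha$, density provides an $M\in\mathcal D$ so close to $C_0$ that, for each value, every row of $M^{(\alpha)}$ has two negative entries.

The benchmark of this $M$ has $D_i(M)>0$ for all indices. This excludes case (C), and it excludes case (A) unless one of $\alpha,\alpha'$ is zero. In that remaining case, $w$ is an $\alpha$-Black rule for the non-zero value. ∎

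**Proof of the lower bound in Theorem 5.1(b).** We may assume that $\liminf V_W(T)/T=0$. As just shown, we are then in case (B), or in case (A) with one type equal to $0$. In both cases $\theta^3=\theta(3,0)$ belongs to $\mathcal B$; in case (B) this follows from Lemma 5.3.

Since $w$ is not the Borda rule, some benchmark $\theta$ has an index $i$ with $c_i\neq0$. Let $\tau$ be its type. Choose $j\neq i$ with label $\tau$, avoiding $i\leadsto j$ if $i$ is unlabelled. Place $\theta$ at $1$ and at $2$, with $j$ on the edges $12,21$ and $i$ on the edges $13,23$. Then $D^2_1=-D^1_2$.

We may take $C_{12},c^1_3,c^2_3$ to be linearly independent. This is immediate if $i$ is labelled. Otherwise $c^1_3$ and $c^2_3$ have non-zero $U$-components, and we relabel the copy at $2$ using Lemma 5.5(ii).

Choose $C\in\mathcal Z$ with $C_{12}=0$ and $c^1_3(C)=c^2_3(C)=2$. Let $x_1=x_2=0$ and $x_3=1$, with all other coordinates sufficiently negative. A positive multiple $N$ of $\nabla x+C$ then satisfies $\lVert N\rVert\le\frac12$ and, for some $\delta>0$,
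$$D^1_2(N)=D^2_1(N)=0,\qquad D^k_l(N)\ge2\delta\ \text{ for all other }k\le3,\ l\ne k.$$

Let $H=\pm E^{14}$ if $\tau\ne1$, and $H=E^{12}$ if $\tau=1$. Since $D^1_2(E^{14})=(1-\tau)/K$, the sign can be chosen so that $d=D^1_2(H)>0$. Duels involving action $3$ are unaffected by $H$.

Take $\varepsilon$ from Lemma 5.4 for these three benchmarks, and put $n=\lfloor\varepsilon T\rfloor$ and $\xi=n^{-1/3}$. Let $\mathbb P_1,\mathbb P_2,\mathbb P_3$ be the laws of the first $n$ rounds under the constant matrices $N+\xi H$, $N-\xi H$ and $N$. Let $n_k$ count the rounds whose pair does not contain $k$, so that $n_1+n_2+n_3\ge n$.

For large $T$ and an algorithm with worst-case regret $R$, Lemma 5.4 gives
$$\mathbb E_1n_1\le\frac R{\xi d},\qquad\mathbb E_2n_2\le\frac R{\xi d},\qquad\mathbb E_3n_3\le\frac R\delta.$$
Suppose that $R\le\delta n^{2/3}/100$. For $k=1,2$ we then have
$$\mathrm{KL}(\mathbb P_3\Vert\mathbb P_k)\le3\xi^2\,\mathbb E_3n_3\le0.03,$$
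so the total variation distance is at most $1/8$. Therefore
$$n\le\mathbb E_3(n_1+n_2+n_3)\le\frac{2R}{\xi d}+\frac n4+\frac n{100},$$
which gives $R\ge dn^{2/3}/3$. In either case, $R=\Omega(T^{2/3})$. ∎

**Proof of the lower bound in Theorem 5.1(a).** This is the standard bandit argument. Let $n=\lfloor T/2\rfloor$ and $\xi=\frac12\sqrt{K/n}$. Under the zero matrix, some action $a$ appears in at most $2n/K$ of the first $n$ pairs in expectation.

Use $\xi\nabla e_a$ in those rounds instead. Afterwards use the non-negative multiple of $\nabla e_a$ that makes $\bar M=\frac12\nabla e_a$. The divergence between the two laws of the first $n$ rounds is at most $2/3$. By (3.1), the regret is at least
$$\xi n\big(1-2/K-1/\sqrt3\big)\ge\xi n/4\ge\sqrt{KT}/14.\qquad∎$$

### 5.5 Strong Regret

The next theorem applies to all schemes, including those with ties.

**Theorem 5.8.** *Let $K\ge3$. A scheme has $V_S(T)=\Omega(T)$ unless there is a single $\alpha\in\mathbb R$ such that, for every $M\in\mathcal D$,*
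$$L^M_i(N)=[y^\top N^{(\alpha)}]_i\quad\text{for some von-Neumann winner }y\text{ of }M^{(\alpha)}.\tag{5.3}$$
*If (5.3) holds and $T\ge K$, then $V_S(T)\le12\kappa K^{1/3}T^{2/3}$ and $V_W(T)\le10\kappa\sqrt{KT}$.*

*Proof.* Under (5.3), the smallest cumulative loss is $0$, because $y^\top\bar M^{(\alpha)}y=0$. Averaging Lemma 5.2 over $a\sim y$, with $\gamma=1$, gives the weak bound. For the strong bound, take a step with probability $\gamma=(K/T)^{1/3}$, and otherwise play one draw from $p_t$ twice. The regret is at most $10\kappa\sqrt{KT/\gamma}+2\kappa\gamma T$.

Conversely, assume $\liminf V_S(T)/T=0$ and let $\alpha=\alpha_0$ from Lemma 5.3. Fix $M\in\mathcal D$ and $L=L^M$. By subtracting the functional $L_a$ of a minimiser $a$ from all coordinates, we may assume $\min_iL_i(M)=0$.

**Claim.** *Let $(N_1,a_1),\dots,(N_m,a_m)$ satisfy $\sum_kN_k\in\{0,M\}$. Suppose that row $a_k$ of $N_k^{(\alpha)}$ is zero for $k<m$ and non-negative for $k=m$. Then $\sum_kL_{a_k}(N_k)\le0$.*

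To prove this, rescale the list so that $\lVert N_k\rVert\le\frac12$ and $\sum_kN_k=sM$ with $s\in[0,1]$. For small $\xi>0$, put
$$\delta_k=\xi^{2^{m-k}},\qquad\tilde N_k=N_k+\delta_k\nabla e_{a_k}.$$
Play $\tilde N_1,\dots,\tilde N_m$ in order, each for $n=\lfloor\varepsilon'T\rfloor$ rounds. Here $\varepsilon'>0$ is sufficiently small and does not depend on $\xi$.

Take horizons and algorithms with regret $o(T)$. Along a subsequence, the expected frequencies of the actions in phase $k$, counting both positions of the pair, converge to a distribution $z_k$. Put $r_k=1-z_k(a_k)$. Applying Lemma 5.4 to $\theta(a_k,\alpha)$ at the end of phase $k$ gives
$$\sum_{l\le k}\big[\tilde N_l^{(\alpha)}z_l\big]_{a_k}\le0.$$
The term $l=k$ is at least $\delta_kr_k$. A term with $l<k$ is at least $-\kappa r_l-\delta_l$, because column $a_l$ of $N_l^{(\alpha)}$ is zero. Since $\delta_{k-1}=\delta_k^2$, induction gives $r_k=O(\delta_k)=O(\xi)$.

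Complete the sequence with the constant matrix $M'$ that makes $\bar M=M$. It lies in the unit ball for small $\varepsilon'$, and every action $i$ has
$$(T-mn)L_i(M')=(T-ns)L_i(M)-O(n\xi)\ge-O(n\xi).$$
The regret is therefore at least $n\big(\sum_kL_{a_k}(N_k)-O(\xi)\big)-o(T)$. Letting $T\to\infty$ and then $\xi\to0$ proves the claim.

Suppose first that $\alpha=0$. For $C\in\mathcal Z$, the lists $(C,i),(-C,j)$ show that $L_i(C)$ does not depend on $i$. So $L$ is the Borda loss, which has the form (5.3).

Now let $\alpha\ne0$. The map $N\mapsto N^{(\alpha)}$ is then a linear bijection of $\mathbb S$. Let $F^{ij}$ be the preimage of $E^{ij}$. The lists $(F^{ij},k),(-F^{ij},l)$ with $k,l\notin\{i,j\}$ show that $L_k(F^{ij})$ is the same for all such $k$. Call this value $\varphi(F^{ij})$ and extend $\varphi$ linearly. Then
$$L_k(N)-\varphi(N)=\sum_{j\ne k}v_{jk}N^{(\alpha)}_{jk},\qquad v_{jk}=L_k(F^{jk})-\varphi(F^{jk}).$$
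The list $(F^{jk},l),(F^{kj},k)$ with $l\notin\{j,k\}$ gives $v_{jk}\ge0$.

By (3.1), the form $x_k+\sum_{j\neq k}v_{jk}(x_j-x_k)$ does not depend on $k$. Write it as $\langle y,x\rangle$. Then $\sum_jy_j=1$ and $y_j=v_{jk}\ge0$ for $k\ne j$. So $y$ is a distribution and
$$L_k(N)=\varphi(N)+[y^\top N^{(\alpha)}]_k.$$

Finally, every pair of actions misses one of $1,2,3$. We can thus write $M=N_1+N_2+N_3$, where row $k$ of $N_k^{(\alpha)}$ is zero. The claim gives $\varphi(M)=\sum_kL_k(N_k)\le0$. Hence $[y^\top M^{(\alpha)}]_i=L_i(M)-\varphi(M)\ge0$ for all $i$. ∎

### 5.6 Consequences for Particular Winners

Call a rule *learnable* if some scheme implementing it has minimax regret $o(T)$. Call it *Condorcet-consistent* if it selects the Condorcet winner whenever one exists.

**Corollary 5.9 (Borda winner).** *For $K\ge3$, the Borda rule is the only rule learnable with strong regret.*

*Proof.* In (5.3), $y$ is supported on the minimisers of $L^M(M)$. A unique minimiser is therefore the Condorcet winner of $M^{(\alpha)}$. For $\alpha\ne0$, there is no such winner near the cyclic matrix $\frac12\sum_iE^{i,i+1}$. So $\alpha=0$. ∎

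**Corollary 5.10 (Condorcet winner).** *For $K\ge13$, Black's rule is the only Condorcet-consistent rule learnable with weak regret. Its optimal weak regret is $\Theta(T^{2/3})$.*

*Proof.* Let $M_0=\frac12(E^{24}+E^{34})$. Its first row is zero, and $b_2=b_3>b_1=0>b_4$. Fix $\alpha\ne1$. The entry $(M_0^{(\alpha)})_{1i}=-(1-\alpha)b_i$ is negative for $i=2$ or $i=4$.

For small $\delta>0$, action $1$ is the Condorcet winner throughout a neighbourhood of $M_0+\delta\nabla e_1$. There it has a lower Borda score than two other actions, and it is not the Condorcet winner of $M^{(\alpha)}$.

A Condorcet-consistent rule is thus neither a runoff rule nor an $\alpha$-Black rule with $\alpha\ne1$. If it is a $1$-Black rule, it is Black's rule. Theorem 5.1 completes the proof. ∎

This excludes maximin, Kemeny, Schulze and ranked pairs. To see that they differ from Black's rule, let actions $1,2,3$ beat all others by a small margin and form a cycle with still smaller margins. Let action $4$ beat the remaining actions by $\frac12$. Near this matrix, Black's rule selects $4$, whereas those four rules select from $\{1,2,3\}$.

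The Copeland winner is tied on open sets of matrices, but no choice of tie-breaking helps.

**Corollary 5.11 (Copeland winner).** *Let $K\ge13$. Suppose that, for every $M$ with $\lVert M\rVert<1$ and a unique Copeland winner, that winner is the unique minimiser of $L^M(M)$. Then $V_W(T)=\Omega(T)$.*

*Proof.* Take a strongly connected tournament on $K-1$ actions whose out-degrees differ by at most one. Add an action $a$ that loses to exactly two of them. The result is strongly connected, and $a$ is its unique Copeland winner. Summing one directed cycle through each edge, and rescaling, gives an $M\in\mathcal Z$ with this sign pattern.

The benchmark of $M$ has $c_i(M)>0$ for every index, which contradicts case (B) of Lemma 5.7. Row $a$ of $M$ has at least two entries of each sign, which contradicts (A) and (C). That lemma does not assume a dense domain, so $\liminf V_W(T)/T>0$. ∎

## 6 Discussion

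Among the rules considered here, the Borda winner chosen by Hilgendorf (2018) is the only one with weak regret of order $\sqrt T$. An application that requires Condorcet consistency can use a distribution, the von-Neumann winner. If it needs a single action, it must use Black's rule and accept the rate $T^{2/3}$. Passing from strong to weak regret thus enlarges the set of learnable winners, by exactly the runoff and $\alpha$-Black rules.

The adversaries in Theorem 5.1 change the outcome matrix at most once. The linear lower bounds make no use of the feedback model, so they hold even if $M^t$ is revealed before round $t$.

The classification has the following limits.

- It concerns neutral schemes that are linear in each round's matrix and satisfy (3.1). Hilgendorf's own Copeland loss is constant over rounds and lies outside this class. Corollary 5.11 shows that no loss inside the class can replace it.
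- The lower bounds use matrices with entries strictly between $-1$ and $1$. If only tournaments are allowed, the upper bounds still hold, but further rules might become learnable.
- The condition $K\ge13$ enters through Lemmas 5.5 and 5.7, and we have not optimised it.
- In Theorem 5.1(b) we determine the rate in $T$, but not the optimal dependence on $K$.

A full classification of set-valued winners under weak regret remains open, as does the analogue for more than two actions per round.

## Appendix A: Proof of Lemma 5.5

*(i)* The group $\Gamma$ is the symmetric group on $K-3$ letters. Under it, $\mathbb R^K$ is the sum of four trivial representations and the standard representation $W$, which has dimension $K-4$. Hence $\mathbb S\cong\Lambda^2\mathbb R^K$ is the sum of six trivial representations, four copies of $W$, and $\Lambda^2W$. Both $W$ and $\Lambda^2W$ are irreducible (Fulton and Harris, 1991, Proposition 3.12).

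The space $U$ is isomorphic to a subrepresentation of $\mathbb S$. It has no non-zero fixed vector, because the fixed functionals are exactly the $\{1,2,3\}$-local ones. Each irreducible constituent of $U$ therefore has dimension $K-4$ or $\binom{K-4}2\ge K-4$.

*(ii)* Write $\Pi_P$ for the orthogonal projection of $U$ onto $P$, and let
$$Q=\frac1{\lvert\Gamma\rvert}\sum_{\sigma\in\Gamma}\Pi_{\sigma P'}.$$
This operator is positive semidefinite, has trace at most $2$, and commutes with $\Gamma$. By (i), each of its eigenspaces has dimension at least $K-4$. So each eigenvalue is at most $2/(K-4)$, and
$$\frac1{\lvert\Gamma\rvert}\sum_{\sigma\in\Gamma}\operatorname{tr}(\Pi_P\Pi_{\sigma P'})=\operatorname{tr}(\Pi_PQ)\le\frac8{K-4}<1.$$
If $P\cap\sigma P'$ contains a unit vector, extending it to an orthonormal basis of $P$ shows that $\operatorname{tr}(\Pi_P\Pi_{\sigma P'})\ge1$. This cannot hold for every $\sigma$. ∎
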